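# Fixed point problems in all finite-dimensional norms reduce to variational inequalities in uniformly convex and 2-uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a nonexpansive self-mapping of an arbitrary finite-dimensional normed space, with a fixed point in a known ball, where the mapping and the norm are given by oracles. For every fixed rational $p\in(1,\infty)$, $p\ne2$, we reduce the computation of an approximate fixed point, in polynomial time, to an equation for an inverse-strongly accretive operator in a small perturbation of $\ell_p^N$. The perturbed norm keeps the convexity and smoothness of $\ell_p$. For $p>2$, the equation is a special case of the common solution problem for a strict pseudocontraction and a variational inequality. Hence the recent polynomial-time algorithms for $\ell_p$ extend to uniformly convex and 2-uniformly smooth norms only if they extend to all norms. Such an extension would solve simple stochastic games in polynomial time.

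**Keywords:** inverse-strongly accretive mapping; nonexpansive mapping; variational inequality; viscosity approximation; renorming; computational complexity

## 1 Introduction

Let $E$ be a smooth real Banach space with normalized duality mapping $J$, and let $C$ be a closed convex sunny nonexpansive retract of $E$. An operator $A:C\to E$ is $\alpha$-inverse strongly accretive if

$$\langle Ax-Ay,J(x-y)\rangle\ge\alpha\|Ax-Ay\|^2\quad\forall x,y\in C.$$

A mapping $S:C\to C$ is a strict pseudocontraction if $I-S$ has this property for some $\alpha>0$, and it is nonexpansive if it is 1-Lipschitz. We write $F(S)$ for its fixed point set.

Aoyama, Iiduka and Takahashi [1] introduced the problem of finding $u\in C$ with

$$\langle Au,J(v-u)\rangle\ge0\quad\forall v\in C.\tag{1.1}$$

Its solution set is denoted by $\mathrm{BVI}(C,A)$. For inverse-strongly accretive $A$ and strictly pseudocontractive $S$, Yu and Song [2] gave a viscosity iteration that converges strongly to a point of $F(S)\cap\mathrm{BVI}(C,A)$. They assume that this set is nonempty and that $E$ is uniformly convex and 2-uniformly smooth. Their model is $L^p$ with $p\ge2$, and their hypotheses treat the moduli of convexity and smoothness as the features of $L^p$ that matter. We ask whether these moduli also help to compute a solution to $n$ digits of accuracy in time polynomial in $n$ and the dimension.

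For $\ell_p$ itself, and nonexpansive self-mappings of a cube, this computational problem has recently been solved. The Euclidean case is classical [3]. Chen, Li and Yannakakis [4] showed that polynomially many evaluations suffice in $\ell_\infty$. Haslebacher *et al.* [5] did the same in every $\ell_p$ and asked about general norms. Polynomial running time was obtained for even $p$ by Daskalakis, Farina and Zhang [6], and then for every fixed $p\in[1,\infty)$ in [7]; see also [8] for $p=1$. For $\ell_\infty$, Soleymani and Farina [9] gave a quasipolynomial algorithm, and a polynomial one would solve simple stochastic games [10]. For general norms we know of no quasipolynomial algorithm.

Uniformly convex and uniformly smooth norms therefore look like the natural next class. We show that they already contain the general case. For $p\ne2$, a nonexpansive mapping of any finite-dimensional normed space can be built into an inverse-strongly accretive operator on a space $E$ that is almost isometric to $\ell_p^N$ (Theorem 3.1). For $p>2$, the space $E$ satisfies Clarkson's inequality and the sharp smoothness inequality of $\ell_p$, with constants arbitrarily close to those of $\ell_p$. It follows that the problem in such spaces is polynomially equivalent to the problem in all finite-dimensional norms (Theorem 4.1). We also obtain one explicit renorming of $\ell_p$ in which the problem is at least as hard as in $\ell_\infty$ (Theorem 4.2). These results are reductions, and they do not decide whether a polynomial algorithm exists.

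Smoothing the given norm directly does not achieve this. It makes the constants of convexity and smoothness depend exponentially on $n$. The closest earlier result is that of Daskalakis, Tzamos and Zampetakis [12], who proved that the contraction problem is CLS-complete when an arbitrary metric is part of the input. Their metrics need not come from norms.

Our construction combines three known ideas. The first is continuation by small steps of the resolvent parameter, as in the resolvent identity [13]. The second is the composite Lyapunov function for systems with separated time scales [14]. The third is the use of a Moreau envelope as a Lyapunov function for a contraction [15].

## 2 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm and $\langle\cdot,\cdot\rangle$ is the standard pairing. For a smooth norm on $\mathbb R^N$, the mapping $J$ is the gradient of $\frac12\|\cdot\|^2$.

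A space $X=(\mathbb R^d,\|\cdot\|_X)$ is called *$D$-round* if

$$D^{-1}|v|\le\|v\|_X\le|v|\quad\forall v\in\mathbb R^d.$$

Let $p>2$ and $0<\eta\le1$. A norm on $\mathbb R^N$ is called *$(p,\eta)$-regular* if, for all $x,y$,

$$\|x\|_p\le\|x\|\le(1+\eta)\|x\|_p,\tag{R1}$$

$$\|x\|^p+\|y\|_p^p\le\tfrac12\big(\|x+y\|^p+\|x-y\|^p\big),\tag{R2}$$

$$\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\le\|x\|^2+(1+\eta)(p-1)\|y\|^2.\tag{R3}$$

For the $\ell_p$ norm, (R2) is Clarkson's inequality, and (R3) holds with the best constant $p-1$; see [16]. A $(p,\eta)$-regular norm is thus uniformly convex of power type $p$ and 2-uniformly smooth, with constants independent of $N$.

By (R3), the function $\tau\mapsto\|x+\tau y\|^2-2p\tau^2\|y\|^2$ is concave. Hence

$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+2p\|y\|^2.\tag{2.1}$$

For $1<p<2$, a norm is called *$(p,\eta)$-regular* if its dual is $(p',\eta)$-regular, where $p'=p/(p-1)$.

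**Lemma 2.1** [16] *Let $Z$ be a finite-dimensional normed space, $q\ge2$ and $c>0$. The inequality*

$$\|x\|^q+c^{-q}\|y\|^q\le\tfrac12\big(\|x+y\|^q+\|x-y\|^q\big)$$

*holds throughout $Z$ if and only if*

$$\tfrac12\big(\|x+y\|^{q'}+\|x-y\|^{q'}\big)\le\|x\|^{q'}+c^{q'}\|y\|^{q'}$$

*holds throughout $Z^*$.*

Consequently, for $p<2$, a $(p,\eta)$-regular norm is 2-uniformly convex and $p$-uniformly smooth. It is also within a factor $1+\eta$ of the $\ell_p$ norm. In both ranges of $p$, with $r=\min\{p,2\}$, there is a constant $c_p$ such that

$$\|x+y\|^r+\|x-y\|^r-2\|x\|^r\le c_p\|y\|^r.\tag{2.2}$$

The next lemma collects standard properties of the Moreau envelope; compare [15].

**Lemma 2.2** *Let $X$ be $D$-round, let $0<\gamma<1$, and put*

$$\nu(v)=\min_{w\in\mathbb R^d}\big\{\|w\|_X^2+\gamma^{-1}|v-w|^2\big\}.$$

*Then the following hold.*

1. *$\sqrt\nu$ is a norm, and $(1+\gamma)^{-1}\|v\|_X^2\le\nu(v)\le\|v\|_X^2\le|v|^2$.*
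2. *$\nu$ is continuously differentiable. The function $\tau\mapsto\nu(v+\tau y)$ has a Lipschitz derivative, and its second derivative lies in $[0,2\gamma^{-1}|y|^2]$ almost everywhere.*

*Proof* The function $\nu$ is convex, even and homogeneous of degree two. The choice $w=v$ gives the upper bound. The lower bound follows from

$$\|v\|_X^2\le\big(\|w\|_X+|v-w|\big)^2\le(1+\gamma)\big(\|w\|_X^2+\gamma^{-1}|v-w|^2\big).$$

This proves (1). The function $\nu(v)-\gamma^{-1}|v|^2$ is an infimum of affine functions, so it is concave. Together with the convexity of $\nu$, this gives (2). □

An *oracle* for a function returns its value at a rational point to any requested number of binary digits. A call is charged by the lengths of the question and the answer. We need two consequences of the ellipsoid method.

**Lemma 2.3** [17, Chapter 4]

1. *The minimum over a given Euclidean ball of a convex function on $\mathbb R^d$, given by an oracle, can be computed to any requested number of digits in polynomial time.*
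2. *Suppose that a norm given by an oracle satisfies $2^{-n}|v|\le\|v\|\le2^n|v|$. In time polynomial in $d+n$, one can compute an invertible rational matrix $H$ for which $v\mapsto\|Hv\|$ is $D$-round, with $D=2(d+1)^2$.*

Part (2) comes from the weak Löwner–John ellipsoid of the unit ball, whose approximation factor is $\sqrt d\,(d+1)$. By symmetry, the ellipsoid may be centered at the origin. Its matrix has a rational $LDL^{\mathsf T}$ factorization, and it suffices to approximate the square roots of the diagonal entries within a factor of two.

## 3 Main results

**Theorem 3.1** *Let $1<p<\infty$ with $p\ne2$, let $d,D,n$ be positive integers, and put $N=2nd^2D^2$. There exist rational numbers $\lambda\in(0,1)$ and $t\in[2^{-n},2^{1-n})$, and rational matrices*

$$A_0\in\mathbb Q^{N\times N},\qquad A_1\in\mathbb Q^{N\times d},\qquad \Pi\in\mathbb Q^{d\times N},$$

*such that $A_0$ is invertible,*

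$$\Pi A_0^{-1}A_1=(1-t)I,\tag{3.1}$$

*and the following holds.*

*For every $D$-round space $X$ of dimension $d$, there is a $(p,2^{-n})$-regular space $E=(\mathbb R^N,\|\cdot\|)$ such that, for every nonex pansive $T:X\to X$, the operator*

$$Ax=A_0x-A_1T(\Pi x)$$

*satisfies*

$$\|(I-A)x-(I-A)y\|\le(1-\lambda)\|x-y\|,\qquad\|Ax-Ay\|\le\sqrt\lambda\,\|x-y\|\tag{3.2}$$

*for all $x,y\in E$.*

*In particular, $A$ is 1-inverse strongly accretive and has a unique zero $x^*$. The point $\Pi x^*$ is the solution of the viscosity equation $z=(1-t)Tz$.*

*For fixed rational $p$, the data $\lambda,t,A_0,A_1,\Pi$ can be computed in time polynomial in $d+D+n$. Given an oracle for the norm of $X$, the norm and the duality mapping of $E$ can be evaluated in polynomial time.*

The operator $A$ will be a rescaled form of the system

$$u_k=(1-\kappa)u_{k-1}+\kappa(1-\gamma)Tu_h,\qquad 1\le k\le h,\quad u_0=0.$$

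Each equation is a viscosity equation anchored at the preceding unknown. Once the later equations have been solved, $u_h$ is a nonexpansive function of $u_k$. The $k$th equation is then a fixed point equation for a $\kappa$-contraction. For small $\kappa$, this is also a contraction in the $\ell_p$ norm.

We let the later equations relax much faster than the earlier ones. The norm of $X$ is then needed only as a small correction to the norm of $\ell_p$.

*Proof* We assume $p>2$ in Steps 1–5.

*Step 1. The operator.* Put

$$\gamma=2^{-n},\qquad\kappa=\frac1{2dD^2},\qquad h=\frac n\kappa,\qquad b=\Big\lceil\frac{2n+1+p^2}{p-2}\Big\rceil,$$

$$\varepsilon=2^{-b},\qquad\Lambda=2^{2n+1}\varepsilon^{-2},\qquad\sigma=\frac1{(1-\kappa)\Lambda\varepsilon^2},\qquad\rho=\Lambda\varepsilon^p.$$

Then $N=hd$, and

$$\sigma\le\gamma^2,\qquad\rho\le2^{-p^2},\qquad\Lambda\ge2^{3+2p}.\tag{3.3}$$

Write $x\in\mathbb R^N$ as $(x_1,\dots,x_h)$, where $x_k=(x_{ki})_{i=1}^d$. Set $u_k=\varepsilon^{-k}x_k$ and $u_0=0$. Define $\Pi x=u_h$ and

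$$(Bx)_k=(\Lambda\varepsilon)^k\big[u_k-(1-\kappa)u_{k-1}-\kappa(1-\gamma)Tu_h\big].$$

Finally, put

$$L=6hd\Lambda^h,\qquad\lambda=\frac1{4\lceil p\rceil L^2},\qquad A=2\lambda B.$$

This defines $A_0$ and $A_1$ independently of $X$ and $T$. The matrix $A_0$ is triangular and invertible.

The equation $A_0x=A_1v$ means that $u_k=(1-\kappa)u_{k-1}+\kappa(1-\gamma)v$ for every $k$. Thus (3.1) holds with

$$1-t=(1-\gamma)\big(1-(1-\kappa)^h\big).$$

Since $0<(1-\kappa)^h\le e^{-n}<\gamma$, we have $\gamma\le t<2\gamma$.

*Step 2. The norm and its convexity.* Let $\nu$ be as in Lemma 2.2, and define

$$Q_{ki}(x)=x_{ki}^2+\frac1{2d}\sum_{j=k+1}^h\sigma^{j-k}\nu(x_j),\qquad\|x\|^p=\Phi(x)=\sum_{k,i}Q_{ki}(x)^{p/2}.\tag{3.4}$$

Each $\sqrt{Q_{ki}}$ is a seminorm. Hence (3.4) defines a norm with $\|x\|\ge\|x\|_p$, and $\Phi$ is continuously differentiable.

Consider the array

$$P_{ki}(x)=\frac1{2d}\sum_{j=k+1}^h\sigma^{j-k}|x_j|^2.$$

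The array $(|x_k|^2/d)_{k,i}$ is obtained from $(x_{ki}^2)_{k,i}$ by averaging over $i$. Its $\ell_{p/2}$ norm is therefore at most $\|x\|_p^2$. Shifts in $k$ do not increase this norm, so

$$\|P(x)\|_{p/2}\le\frac{\sigma}{2(1-\sigma)}\|x\|_p^2\le\sigma\|x\|_p^2.\tag{3.5}$$

Since $Q_{ki}(x)\le x_{ki}^2+P_{ki}(x)$, we obtain

$$\|x\|_p^2\le\|x\|^2\le(1+\sigma)\|x\|_p^2\le2\|x\|_p^2.\tag{3.6}$$

This gives (R1) with $\eta=\gamma$.

By the convexity of $\nu$,

$$Q_{ki}(x)+y_{ki}^2\le\tfrac12\big(Q_{ki}(x+y)+Q_{ki}(x-y)\big).$$

The function $s\mapsto s^{p/2}$ is superadditive and convex on $[0,\infty)$. Applying it and summing over $k,i$ gives (R2).

*Step 3. Smoothness.* Inequality (R3) is immediate when $x$ and $y$ are linearly dependent. Otherwise, regard $Q_{ki}$ and $\Phi$ as functions of $\tau$ along the line $x+\tau y$, and put

$$\widetilde Q_{ki}=y_{ki}^2+\gamma^{-1}P_{ki}(y).$$

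By (3.3) and (3.5), we have $\|\widetilde Q\|_{p/2}\le(1+\gamma)\|y\|_p^2$.

Lemma 2.2 gives $0\le Q_{ki}''\le2\widetilde Q_{ki}$ almost everywhere. Since $\sqrt{Q_{ki}}$ is a seminorm whose value at $y$ is at most $\widetilde Q_{ki}^{1/2}$, we also have $(Q_{ki}')^2\le4Q_{ki}\widetilde Q_{ki}$.

On a line, a seminorm vanishes either identically or at no more than one point. It follows that $(Q_{ki}^{p/2})'$ is locally Lipschitz and that, almost everywhere,

$$\big(Q_{ki}^{p/2}\big)''\le p(p-1)Q_{ki}^{p/2-1}\widetilde Q_{ki}.$$

Hölder's inequality now yields

$$\Phi''\le p(p-1)(1+\gamma)\,\Phi^{1-2/p}\|y\|_p^2.\tag{3.7}$$

Since $s\mapsto s^{2/p}$ is concave,

$$\big(\Phi^{2/p}\big)''\le\tfrac2p\,\Phi^{2/p-1}\Phi''\le2(p-1)(1+\gamma)\|y\|^2.$$

Integrating twice proves (R3).

*Step 4. Strong accretivity of $B$.* Fix distinct $x,y\in E$. Put $\xi=x-y$ and $\zeta=Bx-By$. We shall show that

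$$\langle\zeta,J\xi\rangle\ge\|\xi\|^2.\tag{3.8}$$

From now on, let $u_k=\varepsilon^{-k}\xi_k$ and $u_0=0$. Set

$$g=(1-\gamma)\big(T(\Pi x)-T(\Pi y)\big),\qquad a_k=u_k-(1-\kappa)u_{k-1}-\kappa g.$$

Then $\zeta_k=(\Lambda\varepsilon)^ka_k$. Nonexpansiveness and Lemma 2.2 give

$$\|g\|_X^2\le(1-\gamma)^2\|u_h\|_X^2\le\nu(u_h).$$

Therefore

$$\nu(g)\le\nu(u_h),\qquad|g|^2\le D^2\nu(u_h).\tag{3.9}$$

Put $e_j=\nu(u_j)-\nu(u_h)$. Using the convexity of $\nu$ twice, and then (3.9), we find that

$$\begin{aligned}
\langle a_j,\nabla\nu(u_j)\rangle&\ge\nu(u_j)-\nu\big((1-\kappa)u_{j-1}+\kappa g\big)\\
&\ge e_j-(1-\kappa)e_{j-1}.
\end{aligned}$$

After multiplication by $(1-\kappa)^{k-j}$, the right-hand sides telescope. Since $e_h=0$,

$$\sum_{j=k+1}^h(1-\kappa)^{k-j}\langle a_j,\nabla\nu(u_j)\rangle\ge\nu(u_h)-\nu(u_k).\tag{3.10}$$

By homogeneity, $Q_{ki}(\xi)=\varepsilon^{2k}q_{ki}$, where

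$$q_{ki}=u_{ki}^2+\frac1{2d}\sum_{j>k}(\sigma\varepsilon^2)^{j-k}\nu(u_j).$$

Because $\sigma\Lambda\varepsilon^2=(1-\kappa)^{-1}$, the derivative of $Q_{ki}$ at $\xi$ in the direction $\zeta$ equals $(\Lambda\varepsilon^2)^k\delta_{ki}$, where

$$\delta_{ki}=2u_{ki}a_{ki}+\frac1{2d}\sum_{j>k}(1-\kappa)^{k-j}\langle a_j,\nabla\nu(u_j)\rangle.$$

For the first term, we have

$$2u_{ki}a_{ki}\ge u_{ki}^2-(1-\kappa)u_{k-1,i}^2-\kappa g_i^2.$$

By (3.9) and the choice of $\kappa$, we have $\kappa g_i^2\le\nu(u_h)/(2d)$. This contribution is canceled by the positive term in (3.10). Hence

$$\delta_{ki}\ge u_{ki}^2-u_{k-1,i}^2-\frac1{2d}|u_k|^2.\tag{3.11}$$

For fixed $k$, the weight $q_{ki}^{p/2-1}$ is a nondecreasing function of $u_{ki}^2$. Chebyshev's sum inequality therefore gives

$$\frac{|u_k|^2}{d}\sum_iq_{ki}^{p/2-1}\le\sum_iq_{ki}^{p/2-1}u_{ki}^2.$$

Differentiating (3.4) and using (3.11), we obtain

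$$\begin{aligned}
\frac2p\langle\zeta,\nabla\Phi(\xi)\rangle&=\sum_{k,i}\rho^kq_{ki}^{p/2-1}\delta_{ki}\\
&\ge\sum_{k,i}\rho^kq_{ki}^{p/2-1}\Big(\frac12u_{ki}^2-u_{k-1,i}^2\Big).
\end{aligned}\tag{3.12}$$

Put

$$U=\sum_{k,i}\rho^k|u_{ki}|^p,\qquad V=\sum_{k,i}\rho^kq_{ki}^{p/2}.$$

To compare these sums, let $w_k=\rho^{k/p}u_k$. Since $\varepsilon^2\rho^{-2/p}=\Lambda^{-2/p}\le1$,

$$\rho^{2k/p}q_{ki}=w_{ki}^2+\frac1{2d}\sum_{j>k}\big(\sigma\Lambda^{-2/p}\big)^{j-k}\nu(w_j)\le Q_{ki}(w).$$

Thus $V\le\|w\|^p\le2^{p/2}U$ by (3.6). By Hölder's inequality and (3.3),

$$\sum_{k,i}\rho^kq_{ki}^{p/2-1}u_{k-1,i}^2\le V^{1-2/p}(\rho U)^{2/p}\le2^{p/2-1}2^{-2p}U\le\frac U4.$$

Since $q_{ki}\ge u_{ki}^2$, the positive terms on the right of (3.12) sum to at least $U/2$. The right-hand side of (3.12) is therefore at least $U/4$.

Finally, (3.3) and (3.6) give

$$U=\sum_{k,i}\Lambda^k|\xi_{ki}|^p\ge\Lambda2^{-p/2}\|\xi\|^p\ge8\|\xi\|^p.$$

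Since $J\xi=p^{-1}\|\xi\|^{2-p}\nabla\Phi(\xi)$, inequality (3.8) follows.

*Step 5. Proof of (3.2) for $p>2$.* By (3.9), we have $\kappa|g|\le|u_h|$. Hence

$$|a_k|\le3\max_j|u_j|\le3d\varepsilon^{-h}\|\xi\|.$$

It follows that

$$\|\zeta\|\le2\sum_k(\Lambda\varepsilon)^k|a_k|\le L\|\xi\|.$$

Combining this with (2.1) and (3.8), we get

$$\|\xi-2\lambda\zeta\|^2\le\big(1-4\lambda+8p\lambda^2L^2\big)\|\xi\|^2\le(1-2\lambda)\|\xi\|^2.$$

Also, $\|2\lambda\zeta\|\le2\lambda L\|\xi\|\le\sqrt\lambda\,\|\xi\|$. These inequalities give (3.2).

*Step 6. The case $1<p<2$.* The space $Z=(\mathbb R^d,D^{-1}\|\cdot\|_{X^*})$ is $D$-round. Apply Steps 1–5 to $Z$ with the exponent $p'$. This gives a space $E'$, numbers $\lambda,t$, and matrices $A_0',A_1',\Pi'$. Define

$$E=(E')^*,\qquad A_0=(A_0')^{\mathsf T},\qquad A_1=(\Pi')^{\mathsf T},\qquad\Pi=(A_1')^{\mathsf T}.$$

Then $E$ is $(p,2^{-n})$-regular, and (3.1) follows by transposition.

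Fix $x,y\in E$. There is a linear operator $G$ on $X$, of norm at most one, such that

$$G\Pi(x-y)=T(\Pi x)-T(\Pi y).$$

If $\Pi x\ne\Pi y$, take the rank-one operator defined by a norming functional of $\Pi(x-y)$. Otherwise, take $G=0$. Thus

$$Ax-Ay=M^{\mathsf T}(x-y),\qquad M=A_0'-A_1'G^{\mathsf T}\Pi'.$$

The mapping $G^{\mathsf T}$ is nonexpansive on $Z$. By the case already proved, $\|I-M\|\le1-\lambda$ and $\|M\|\le\sqrt\lambda$ as operators on $E'$. Their adjoints have the same norms on $E$. This proves (3.2).

*Step 7. The remaining assertions.* From (3.2),

$$\langle Ax-Ay,J(x-y)\rangle\ge\lambda\|x-y\|^2\ge\|Ax-Ay\|^2.\tag{3.13}$$

Banach's principle, applied to $I-A$, gives a unique zero $x^*$. By (3.1),

$$\Pi A_0^{-1}Ax=\Pi x-(1-t)T(\Pi x)\quad\forall x\in E.\tag{3.14}$$

Hence $\Pi x^*$ solves the viscosity equation.

For fixed rational $p$, all the numbers in Step 1 have bit length polynomial in $d+D+n$ and are given by explicit formulas.

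The minimizer defining $\nu(v)$ satisfies $|w-v|\le|v|$. Lemma 2.3(1) therefore evaluates $\nu$, and hence the norm (3.4), in polynomial time. For $p<2$, apply the same lemma to

$$-\|x\|_E^2=\min_y\big\{\|y\|_{E'}^2-2\langle x,y\rangle\big\}.$$

Here the minimizer satisfies $\|y\|_{E'}=\|x\|_E\le\|x\|_p$, so it lies in a known ball.

To evaluate $J$, put $r=\min\{p,2\}$. By convexity and (2.2), a difference quotient of $\|\cdot\|^r$ with step $\delta$ approximates the corresponding partial derivative within $O(\delta^{r-1})$. Since $Jx=r^{-1}\|x\|^{2-r}\nabla(\|x\|^r)$, the duality mapping can also be evaluated in polynomial time. This completes the proof. □

**Remark 3.2** For $p>2$, take $C=E$ and $S=I-A$. Then $E$ is uniformly convex and 2-uniformly smooth, and $A$ is 1-inverse strongly accretive. The mapping $S$ is a strict pseudocontraction with any constant in $(0,1)$, and

$$F(S)\cap\mathrm{BVI}(C,A)=\{x^*\}.$$

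Thus the problem constructed above satisfies the hypotheses placed on the space and the operators in [2, Theorem 3.1].

**Remark 3.3** The proof needs $\Lambda\varepsilon^2$ to be large and $\Lambda\varepsilon^p$ to be small. This is where $p=2$ is excluded, and a very small gap suffices.

For $p=2+1/m$ with $m$ a positive integer, the dimension $N$ is unchanged, and the bit lengths in Step 1 are polynomial in $d+D+n+m$. The Banach–Mazur distance from $E$ to Euclidean space is then at most $(1+2^{-n})N^{1/(4m)}$. We make no claim about spaces that are both 2-uniformly convex and 2-uniformly smooth with controlled constants.

## 4 Applications

An *instance* of the fixed point problem consists of the following data:

- positive integers $d,n$;
- a norm on $\mathbb R^d$ with $2^{-n}|v|\le\|v\|\le2^n|v|$;
- a nonexpansive mapping $T:\mathbb R^d\to\mathbb R^d$ having a fixed point of norm at most $2^n$.

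The norm and the mapping are given by oracles. A *solution* is a rational vector $v$ with $\|v-Tv\|\le2^{-n}$. Polynomial time means time polynomial in $d+n$.

An instance is *$(p,\eta)$-regular* if its norm is $(p,\eta)$-regular, $T$ is a contraction, $I-T$ is 1-inverse strongly accretive, and an oracle for $J$ is also supplied.

First, we compare the regular instances with the general ones.

**Theorem 4.1** *Fix a rational $p\in(1,\infty)$ with $p\ne2$, and fix $\eta\in(0,1]$. Every instance can be reduced, in deterministic polynomial time, to one $(p,\eta)$-regular instance whose oracles can be simulated in polynomial time.*

*Consequently, there is a polynomial-time algorithm for the $(p,\eta)$-regular instances if and only if there is one for all instances. The same equivalence holds for randomized algorithms and for quasipolynomial time.*

*Proof* By Lemma 2.3(2), after a linear change of variables we may assume that the given space $X$ is $D$-round, with $D=2(d+1)^2$. Let $z\in F(T)$ satisfy $\|z\|_X\le2^n$.

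Apply Theorem 3.1 with

$$n'=\max\big\{2n+3,\lceil\log_2(1/\eta)\rceil\big\}$$

in place of $n$. Then $E$ is $(p,\eta)$-regular and $t\le2^{-2n-2}$.

We have $\|T0\|_X\le2^{n+1}$. By (3.2), we also have $\|x^*\|\le\lambda^{-1}\|A_1T0\|$. All the rational data have polynomial bit length. We can therefore compute an integer $m$, polynomial in $d+n$, such that the norm of $E$ is within a factor $2^m$ of the Euclidean norm and

$$\|x^*\|\le2^m,\qquad\|\Pi A_0^{-1}y\|_X\le2^mt\|y\|\quad\forall y\in E.$$

Thus $(N,m,E,I-A)$ is a $(p,\eta)$-regular instance. One evaluation of $A$ requires one evaluation of $T$, with polynomially many additional digits. Theorem 3.1 supplies the other two oracles.

Let $x$ solve this instance, and put $v=\Pi x$. By (3.14),

$$\|v-(1-t)Tv\|_X\le t.$$

It follows that

$$\|v-z\|_X\le(1-t)\|v-z\|_X+t\|z\|_X+t.$$

Hence $\|v-z\|_X\le\|z\|_X+1$ and $\|Tv\|_X\le2\|z\|_X+1$. We conclude that

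$$\|v-Tv\|_X\le t+t\|Tv\|_X\le2t(2^n+1)\le2^{-n}.$$

This proves the reduction. The converse implications hold because every regular instance is an instance. □

The matrices in Theorem 3.1 depend on $X$ only through $d$ and $D$. So if a method uses only values of the operator, transferring it to $D$-round spaces requires no evaluation of the auxiliary norm.

In Theorem 4.1, the regular norm varies with the instance. Next, we fix a single space and dispense with the norm oracle.

**Theorem 4.2** *Fix a rational $p>2$ and $\eta\in(0,1]$. There is a uniformly convex and 2-uniformly smooth renorming of $\ell_p$ with the following properties.*

1. *For every $N$, its restriction to the first $N$ coordinates is $(p,\eta)$-regular. This restriction and its duality mapping can be evaluated without an oracle, in time polynomial in $N$, the length of the argument and the requested number of digits.*
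2. *Suppose that the $(p,\eta)$-regular instances with these particular norms can be solved in polynomial time. Then, for every $\ell_\infty$-nonexpansive $G:[0,1]^d\to[0,1]^d$ given by an oracle, a point $w$ with $\|w-Gw\|_\infty\le2^{-n}$ can be found in time polynomial in $d+n$. In particular, simple stochastic games can then be solved in polynomial time.*

*Proof* Choose an integer $k_0\ge1$ with $2^{-k_0}\le\eta$. For $k\ge k_0$, the space $\ell_\infty^k$ is $k$-round. Let $E_k$ be the space constructed in Theorem 3.1 for $X=\ell_\infty^k$ and $d=D=n=k$. It has dimension $2k^5$. Consider

$$\mathcal E=\Big(\bigoplus_{k\ge k_0}E_k\Big)_{\ell_p}.$$

Inequalities (R1) and (R2) pass to this sum. Estimate (3.7), with $\eta$ in place of $\gamma$, passes to finite sums by Hölder's inequality. It gives (R3) as in Step 3, and (R3) extends to $\mathcal E$ by density.

Thus $\mathcal E$ is a uniformly convex and 2-uniformly smooth renorming of $\ell_p$. The first $N$ coordinates meet only blocks with $k\le k_0+N$. Assertion (1) now follows from Step 7.

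For (2), put $k=\max\{d,2n+3,k_0\}$. Let $R:\mathbb R^k\to[0,1]^d$ keep the first $d$ coordinates and truncate each to $[0,1]$. The mapping $Tv=(G(Rv),0)$ is nonexpansive on $\ell_\infty^k$. By Brouwer's theorem, it has a fixed point of norm at most one.

Let $A$ be the corresponding operator on $E_k$, and let $\lambda$ be its constant in (3.2). Extend $A$ to $E_{k_0}\oplus\cdots\oplus E_k$ by letting it act as $\lambda I$ on the earlier blocks. Both inequalities in (3.2) are preserved, and hence so is (3.13).

As in the proof of Theorem 4.1, this gives a regular instance of polynomial size. The $E_k$ component of a solution yields $v$ with $\|v-Tv\|_\infty\le2^{-n}$. For $w=Rv$,

$$\|w-Gw\|_\infty=\|Rv-RTv\|_\infty\le2^{-n}.$$

Finally, simple stochastic games reduce in polynomial time to this approximate fixed point problem, with polynomially many digits of accuracy; see [10, 11] and [4, Section 1]. □

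**Remark 4.3** For $X=\ell_\infty^d$, the envelope in Lemma 2.2 is

$$\nu(v)=\min_{s\ge0}\Big\{s^2+\gamma^{-1}\sum_{i=1}^d(|v_i|-s)_+^2\Big\}.$$

It is piecewise quadratic and can be evaluated exactly by sorting the numbers $|v_i|$. For $p=4$, the fourth power of the norm in Theorem 4.2 is therefore piecewise quartic on each finite coordinate subspace. For the $\ell_4$ norm itself, the problem is solvable in polynomial time [6]. The same conclusion for this arbitrarily small perturbation would settle the $\ell_\infty$ problem.
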